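# STABLY SOLVABLE SYSTEMS OF QUASIVARIATIONAL INCLUSIONS REDUCE TO MONOTONE AND VARIATIONAL BLOCKS

Claude

*Autonomous unpublished manuscript*

Finite nondegenerate systems of quasivariational inclusions with scalar coefficients are considered. The mappings obey quadratic conditions of Lipschitz and monotonicity type, may be required to be gradients, and may occur repeatedly. Suppose that such a system has approximate solutions in an infinite-dimensional Hilbert space for all mappings obeying slightly relaxed conditions. It is proved that, after some occurrences are identified, the system splits into blocks, each equivalent to a strongly monotone equation or to the Euler equation of a functional. Without such a splitting, computing an approximate solution in $\mathbb R^D$ takes $\exp(cD^{1/\nu})$ evaluations, where $\nu$ depends only on the system. When no gradient conditions are imposed, a necessary and sufficient condition for solvability under slightly relaxed conditions follows, together with an iterative algorithm with errors and a sensitivity estimate.

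## 1. Introduction

In 2001, Verma [16] studied a system of two variational inequalities in which one mapping is evaluated at two unknown points. Nie et al. [11] added a convex functional, and Liu, Zhu, Kang, and Kim [9] allowed a maximal monotone mapping and a parameter. Results of this kind, like those of Wachsmuth [17] for quasivariational inclusions, give inequalities between the constants under which some auxiliary mapping is a contraction. They leave open which systems are solvable for all mappings in the prescribed classes, and whether arguments of another kind could do better.

Converse results are known for neighbouring questions. Scaled small-gain conditions are necessary for robust stability under independent perturbations [10, 15]; see also [3]. Qu, Wu, and Chaffey [12] give an exact gain condition for the convergence of a splitting method. Ryu et al. [14] compute exact contraction factors by semidefinite programming, and point out that their guarantee of exactness is lost when a mapping is evaluated twice. Repeated evaluation is the characteristic feature of the systems in [9, 11, 16], and it changes the existence problem. Example 3.10 gives constants for which the system of [9] is solvable for all bounded linear mappings and in every finite dimension, but not in $\ell^2$.

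The present paper treats all finite nondegenerate systems with scalar coefficients and quadratic increment conditions, with any pattern of repetition. The main result is Theorem 3.8. Unless an identification of occurrences turns the system into a cascade of monotone and variational blocks, an arbitrarily small relaxation of the conditions admits mappings for which the residual is bounded away from zero in $\ell^2$. In $\mathbb R^D$, no algorithm then reaches a fixed small residual with polynomially many evaluations. If every variational block is also monotone, in particular if no mapping is required to be a gradient, we obtain a complete criterion (Theorem 3.9). It consists of a partition refinement followed by one linear matrix inequality. We do not classify the variational blocks further.

For the single equation $x=Tx$, the negative statements go back to Lin and Sternfeld [8], Hirsch, Papadimitriou, and Vavasis [5], and Rubinstein [13]. Our proof embeds that equation in a general system. The new steps are a one-way amplifier, which exists in every block that is neither monotone nor variational, and an induction that removes the asymmetric solutions created by repeated mappings. The balanced partitions that describe the identifications come from the theory of coupled cell networks [4].

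## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, products carry the Euclidean product norm, and real matrices act on such products in the natural way. We fix a smooth nondecreasing function $\theta:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

For a fixed parameter, the system of [9] asks for $x,y\in H$ with

$$0\in\rho(Ay-f)+x-y+\rho Mx,\qquad 0\in\beta(Ax-g)+y-x+\beta My, \tag{2.1}$$

where $A$ is strongly monotone and Lipschitz and $M$ is maximal monotone. The case $M=\partial\varphi$ is the system of [11], and the case of a normal cone with $f=g=0$ is that of [16]. With $J=(I+M)^{-1}$, $w_1=x$, and $w_2=y$, it becomes

$$\begin{aligned}
w_1&=J\big(w_1+\rho^{-1}(w_2-w_1)-w_4+w_5\big), & w_3&=Aw_1, & w_5&=f,\\
w_2&=J\big(w_2+\beta^{-1}(w_1-w_2)-w_3+w_6\big), & w_4&=Aw_2, & w_6&=g.
\end{aligned}\tag{2.2}$$

This suggests the following framework.

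*Definition 2.1.* A *condition* is a finite list of forms

$$q(u,v)=a\|u\|^2+2b\langle u,v\rangle-c\|v\|^2,\qquad a\ge0,\ c\ge0,$$

at least one of which has $c>0$. For $\varepsilon\in[0,1]$, a pair $(u,v)$ is *$\varepsilon$-admissible* if $q(u,v)\ge-\varepsilon\|u\|^2$ for every listed $q$. A mapping $\Phi$ is $\varepsilon$-admissible if all pairs $(z-z',\Phi z-\Phi z')$ are. *Admissible* means $0$-admissible.

*Definition 2.2.* A *system* is a set of equations

$$w_i=\Phi_i(z_i(w)),\qquad z_i(w)=(z_{il}(w))_{l\le p_i},\qquad z_{il}(w)=\sum_{j=1}^nN_{il,j}w_j\qquad(1\le i\le n), \tag{2.3}$$

with real coefficients $N_{il,j}$. Each index $i$ carries a *symbol*, which prescribes the number $p_i$ of arguments and a condition for each argument. Some symbols may be declared *potential*. Such a symbol has one argument, and its condition consists of one form.

An *$\varepsilon$-admissible realization* on $H$ is a family of mappings $\Phi_i:H^{p_i}\to H$ such that

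1. $\Phi_i$ is $\varepsilon$-admissible in each argument when the others are fixed;
2. $\Phi_i=\nabla\varphi_i$ for some function $\varphi_i$ if the symbol of $i$ is potential;
3. $\Phi_i=\Phi_j$ whenever $i$ and $j$ carry the same symbol.

Its *residual* is $R(w)=(w_i-\Phi_i(z_i(w)))_i$. We put $p=\max p_i$.

The requirement $a\ge0$ says that the zero mapping is admissible, and it is only a normalization. Consider finitely many equations in equally many unknowns, built from mappings by composition and real linear combination, with conditions in which $a$ has any sign. Call them *nondegenerate* if, for one admissible choice of mappings of the form $z\mapsto\sum_lc_lz_l$ with real $c_l$, they have only the zero solution. Write the value of the $i$th occurrence of a mapping as $w_i+\sum_lc_lz_{il}$. The equations then express the old unknowns and all arguments linearly in $w$. What remains is (2.3), with the forms $q(u,v+c_lu)$.

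In this way the framework contains Lipschitz mappings that are strongly monotone, relaxed monotone, relaxed Lipschitz, generalized pseudocontractive, or cocoercive. A maximal monotone mapping enters through its resolvent, with the form $\langle u,v\rangle-\|v\|^2$, and a subdifferential is obtained by declaring this symbol potential. A resolvent that is Lipschitz in a second argument, as in [9, (3.8)], gives quasivariational inclusions. A constant such as $f$ is a nonexpansive mapping evaluated at $0$.

The following properties will be used repeatedly.

- **(P1)** For fixed $u$, the vectors $v$ for which $(u,v)$ is $\varepsilon$-admissible form a convex set containing $0$. They satisfy $\|v\|\le\Lambda\|u\|$, where $\Lambda$ depends only on the condition.
- **(P2)** Scalar multiples, orthogonal sums, and direct integrals of $\varepsilon$-admissible pairs are $\varepsilon$-admissible.
- **(P3)** If $\varepsilon<\varepsilon'$, there is $\eta>0$ such that $(u,v+e)$ is $\varepsilon'$-admissible whenever $(u,v)$ is $\varepsilon$-admissible and $\|e\|\le\eta\|u\|$.
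- **(P4)** A locally $\varepsilon$-admissible mapping on $H$ is $\varepsilon$-admissible.

The first three follow from the shape of $q$. For (P4), divide a segment into short equal parts and use (P1) and (P2).

*Definition 2.3.* A *partition* always means a partition of $\{1,\dots,n\}$ in which the members of a block carry the same symbol. We write $i\sim j$ for members of one block. A partition is *balanced* if

$$\sum_{k\in B}N_{il,k}=\sum_{k\in B}N_{jl,k}\qquad\text{for all }i\sim j,\text{ all }l,\text{ and all blocks }B. \tag{2.4}$$

These sums are then the coefficients of a system with one equation per block, called a *quotient*.

The solutions of a quotient are the solutions of (2.3) that are constant on blocks. The partition into singletons is balanced. To find the coarsest balanced partition, start from the partition by symbols and repeatedly split the blocks according to the sums in (2.4). Every balanced partition refines each stage, and the process stops after at most $n$ rounds. The resulting quotient is the *reduced system*. We denote by $\nu\le n$ the largest number of members of a chain of balanced partitions.

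*Definition 2.4.* For a family $v=(v_{il})$, put $u_{il}=\sum_jN_{il,j}\sum_mv_{jm}$.

1. A system is *monotone* if there are numbers $y_{ilq}>0$, one for each form $q$ in the condition of $(i,l)$, such that
$$\sum_{i,l,q}y_{ilq}\,q(u_{il},v_{il})\le-\sum_{i,l}v_{il}^2\qquad\text{for all real }v. \tag{2.5}$$
2. A *witness* is a nonzero family $v$ of vectors in a Euclidean space for which all pairs $(u_{il},v_{il})$ are admissible.
3. Draw an arc from $i$ to $j$ if $N_{il,j}\ne0$ for some $l$. A *component* is a strongly connected component $K$ of this graph. It is regarded as a system by keeping only the indices in $K$.
4. A component $K$ is *variational* if all its symbols are potential and there are nonzero reals $d_i$ with $d_iN_{i1,j}=d_jN_{j1,i}$ for all $i,j\in K$.

The components can be ordered so that each involves only its own unknowns and earlier ones. If $K$ is variational and the earlier unknowns are fixed, the functional

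$$\frac12\sum_{i,j\in K}d_iN_{i1,j}\langle w_i,w_j\rangle-\sum_{i\in K}d_i\varphi_i(z_i(w))$$

has the partial gradients $d_j\sum_{i\in K}N_{j1,i}R_i(w)$. Hence every solution of the equations in $K$ is a critical point, and every critical point $w$ yields the solution $(w_i-R_i(w))_{i\in K}$.

LEMMA 2.5 [6]. *There is an absolute constant $\kappa>0$ such that every separable Hilbert space $E$ has a linear isometry $U$ into $L^2(\Omega)$, for a standard probability space $\Omega$, with $\|Uz\|_{L^1}\ge\kappa\|z\|$. If $\dim E=m<\infty$, then $\Omega$ can be taken to have $2m$ points.*

The finite-dimensional statement is Kashin's theorem. In infinite dimension one sends an orthonormal basis to independent standard Gaussian variables.

The next lemma is a smooth version of the constructions in [5, 8, 13], combined with the random chain argument used in [2]. An *evaluation* of a function returns its value and its gradient at one point.

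LEMMA 2.6. *There are absolute constants $\alpha,c_0,C_0>0$ with the following properties. For a Hilbert space $X$, let $\mathcal P(X)$ be the class of $C^1$ functions $\psi$ on $X\times X$ such that $\psi(x,0)=0$ for all $x$, and $|\psi|$, $\|\nabla\psi\|$, and the Lipschitz constant of $\nabla\psi$ are at most $C_0$. Call $x$ a* target *of $\psi$ if $\|x-\nabla_y\psi(x,0)\|\le\alpha$.*

*(a) Some $\psi\in\mathcal P(\ell^2)$ has no target.*

*(b) For large $d$ there is a random function $\psi$ such that, for every randomized algorithm making at most $e^{c_0d}$ evaluations, the following event has probability at least $3/4$: $\psi\in\mathcal P(\mathbb R^d)$, and no evaluation is made at a point $(x,y)$ with $x$ a target.*

*Proof.* Let $1\le m\le\infty$, and index sequences by the integers $0\le k\le m$. For real $s\in[0,m]$ put $\gamma(s)_k=(1-|s-k|)_+$, and let $Y=\{r\gamma(s):0\le r\le1\}\subset\ell^1$. With $\Delta=\min(|s-s'|,1)$ we have $\Delta\le\|\gamma(s)-\gamma(s')\|_1\le2\Delta$. Therefore

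$$\max\{|r-r'|,\tfrac12\max(r,r')\Delta\}\le\|r\gamma(s)-r'\gamma(s')\|_1\le|r-r'|+2\min(r,r')\Delta. \tag{2.6}$$

Define $F(r\gamma(s))=\hat r\gamma(\hat s)$, where

$$\hat r=1-\theta(2s-1)(1-|4r-1|)_+.$$

Here $\hat s=0$ for $r\le1/4$, while for $r>1/4$ it is the point of $[0,m]$ nearest to $s+\max(-1,4r-3)$. At $r=1/4$ the two rules give the same value of $F$. For $r\le1/4$ this value is $(1-4r\theta(2s-1))\gamma(0)$. By (2.6), $F$ is Lipschitz on each of the parts $r\le1/4$ and $r\ge1/4$, and hence on $Y$, with an absolute constant.

We claim that

$$\|F(y)-y\|_1\ge1/32\qquad\text{unless }m<\infty\text{ and }y_m>0. \tag{2.7}$$

Outside the exceptional case we may assume $s\le m-1$. If $r\ge1/2$ or $s\le1/2$, then $\hat r=1$, and either $r\le7/8$ or $\hat s-s\ge1/2$. If $r<1/2$ and $s>1/2$, then either $r\le1/8$ and $\hat r\ge1/2$, or $r>1/8$ and $s-\hat s\ge1/2$. In each case (2.6) gives (2.7).

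For a finitely supported nonnegative sequence $a$, put

$$b_k=\Big(a_k-\sup_{|j-k|\ge2}a_j\Big)_+,\qquad \varpi(a)=\frac{b}{\max(1,\|b\|_1)},$$

with $\sup\emptyset=0$. The sequence $b$ is supported on at most two adjacent indices. Thus $\varpi$ is a retraction onto $Y$, does not enlarge supports, and is $16$-Lipschitz from the supremum norm to $\ell^1$. Let $\Lambda_0$ be an absolute Lipschitz constant of $F\circ\varpi$ for these norms. Choose $\alpha>0$ with $16(\Lambda_0+4)\alpha<1/32$, and put $\mu=\alpha^2/72$.

Let $v_k\in X$ be unit vectors with

$$|\langle v_j,v_k\rangle|\le\mu\qquad(j\ne k). \tag{2.8}$$

For $x\in X$, let $a(x)$ be a random sequence with independent entries in $\{0,\alpha,2\alpha,\dots\}$, distributed according to

$$\Pr(a(x)_k\ge j\alpha)=\theta(\langle x,v_k\rangle/\alpha-j)\qquad(j\ge1).$$

The $k$th entry takes at most two adjacent values, lies within $2\alpha$ of $\langle x,v_k\rangle_+$, and vanishes if $\langle x,v_k\rangle\le\alpha$. Set

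$$Tx=\theta(5-\|x\|^2)\sum_k\mathbb E\big[F(\varpi(a(x)))_k\big]v_k,\qquad\psi(x,y)=\theta(2-\|y\|^2)\langle Tx,y\rangle.$$

If $\|x\|\le3$ and $\langle x,v_k\rangle\ge\alpha/2$ for $t$ indices, then $t\alpha/2\le3(t+t^2\mu)^{1/2}$, so $t\le72/\alpha^2$. Within distance $\alpha/2$ of $x$, the sum defining $T$ is therefore a combination of boundedly many fixed vectors of norm at most $1$. Its coefficients are products of boundedly many fixed smooth functions of the numbers $\langle\cdot,v_k\rangle$. Consequently $T$ and its first two derivatives are bounded by an absolute constant. This gives $\psi\in\mathcal P(X)$ for a suitable $C_0$, and $\nabla_y\psi(x,0)=Tx$.

Let $x$ be a target. Then $\|x\|\le2$. Take any possible value $a$ of $a(x)$, and put $y=\varpi(a)$. All other possible values are within $\alpha$ of $a$ in the supremum norm, so $|\langle x,v_k\rangle-F(y)_k|\le(\Lambda_0+2)\alpha$ for every $k$. It follows that

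$$\|y-F(y)\|_1=\|\varpi(a)-\varpi(F(y))\|_1\le16(\Lambda_0+4)\alpha<1/32.$$

By (2.7), $m<\infty$ and $\langle x,v_m\rangle>\alpha$. Taking $m=\infty$ and an orthonormal sequence proves (a).

For (b), let $m+1=\lfloor e^{\mu^2d/8}\rfloor$, and choose the $v_k$ independently and uniformly on the unit sphere. Let $\psi_j$ be defined like $\psi$, with $a(x)_k$ replaced by $0$ for $k\ge j$. Since $\hat s\le s+1$ and $F(0)=\gamma(0)$, the function $\psi_j$ depends only on $v_0,\dots,v_j$. Run the algorithm, answering its queries $(x_j,y_j)$, $0\le j\le m$, with $\psi_j$. Then $x_j$ is independent of $v_k$ for $k\ge j$.

A spherical cap $\{v:\langle e,v\rangle\ge t\}$ with $\|e\|=1$ has measure at most $e^{-t^2d/2}$ [1, Lemma 2.2]. So, except with probability $2(m+1)^2e^{-\mu^2d/2}\le2e^{-\mu^2d/4}$, condition (2.8) holds and $\langle x_j,v_k\rangle<\alpha$ whenever $k\ge j$ and $\|x_j\|\le3$. In that event $\psi_j=\psi$ near $(x_j,y_j)$. The run is then the true run, and no $x_j$ is a target. □

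## 3. Main results

This section first derives existence, convergence, and sensitivity from (2.5). The larger part of it is devoted to the converse.

LEMMA 3.1. *For any system the following statements are equivalent:*

*(a) it is monotone;*

*(b) it has no witness;*

*(c) all its components are monotone.*

*If they hold, there are $\varepsilon_0>0$ and a real matrix $P$ such that, for every $\varepsilon_0$-admissible realization on any Hilbert space, $P^{\mathsf T}R$ is $1/(4p)$-strongly monotone.*

*Proof.* Each $q(u_{il},v_{il})$ is a linear function of the Gram matrix of $v$. Apply the minimax theorem to the positive semidefinite matrices of trace $1$. Either one of them makes all these functions nonnegative, or some nonnegative combination of the forms is negative definite, and the two cases exclude each other. In the second case the multipliers can be made positive and rescaled to give (2.5). Thus (a) and (b) are equivalent.

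A witness of a component extends by zero to a witness of the system, by (P1). Conversely, a witness of the system restricts to a witness of the first component on which it is nonzero. This gives the equivalence with (c).

Assume (2.5). Expansion in an orthonormal basis shows that it holds for vectors as well. Write

$$q_{il}(u,v):=\sum_qy_{ilq}\,q(u,v)=a_{il}\|u\|^2+2b_{il}\langle u,v\rangle-c_{il}\|v\|^2,$$

so that $c_{il}>0$. For $w\in H^n$ put $u_{il}=z_{il}(w)$ and

$$(Pw)_i=\Big(\sum_l\frac1{c_{il}}\Big)^{-1}\Big(w_i-\sum_l\frac{b_{il}}{c_{il}}u_{il}\Big),\qquad v_{il}=\frac{(Pw)_i+b_{il}u_{il}}{c_{il}}.$$

Then $\sum_lv_{il}=w_i$.

Now let $w=w'-w''$. Changing one argument at a time, write $\Phi_i(z_i(w'))-\Phi_i(z_i(w''))=\sum_lv'_{il}$ with $\varepsilon$-admissible pairs $(u_{il},v'_{il})$. Concavity gives

$$q_{il}(u_{il},v'_{il})\le q_{il}(u_{il},v_{il})+2\langle(Pw)_i,v_{il}-v'_{il}\rangle.$$

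Summing and using (2.5), we obtain

$$-C\varepsilon\|w\|^2\le-\frac1p\|w\|^2+2\langle Pw,R(w')-R(w'')\rangle,$$

where $C$ depends only on the system and the multipliers. Any $\varepsilon_0\in(0,1]$ with $2pC\varepsilon_0\le1$ will do. □

*Remark 3.2.* The equivalence of (a) and (b) is the standard semidefinite duality used in [14]. Note also that a witness of the reduced system gives a witness of every quotient, by repeating its entries on the smaller blocks.

When the reduced system is monotone, Lemma 3.1 leads to the following method.

*Algorithm 3.3.* Let $R$ and $P$ belong to the reduced system. Let $\Lambda_1$ be a Lipschitz constant of $P^{\mathsf T}R$ valid for all $\varepsilon_0$-admissible realizations, and put $t=1/(4p\Lambda_1^2)$. From any $w^0$, compute

$$w^{k+1}=w^k-tP^{\mathsf T}R(w^k)+e^k,\qquad\|e^k\|\to0. \tag{3.1}$$

THEOREM 3.4. *Suppose that the reduced system is monotone. For every $\varepsilon_0$-admissible realization it has a unique solution, which also solves (2.3). Algorithm 3.3 converges to this solution, and does so linearly if $e^k=0$.*

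*If such realizations $\Phi_i(\cdot,\lambda)$ depend on a parameter in a metric space, the solutions of the reduced system satisfy*

$$\|w(\lambda)-w(\bar\lambda)\|\le4p\|P\|\Big(\sum_i\|\Phi_i(\bar z_i,\lambda)-\Phi_i(\bar z_i,\bar\lambda)\|^2\Big)^{1/2},\qquad\bar z_i=z_i(w(\bar\lambda)). \tag{3.2}$$

*In particular, $w(\lambda)$ is continuous if the mappings are continuous in $\lambda$, and Lipschitz if they are uniformly Lipschitz in $\lambda$.*

*Proof.* By Lemma 3.1, $I-tP^{\mathsf T}R$ is a contraction with constant $\vartheta=(1-(4p\Lambda_1)^{-2})^{1/2}$. For the zero realization $R=I$, so the same lemma shows that $P$ is invertible. The fixed point $w$ is therefore the unique zero of $R$, and

$$\|w^{k+1}-w\|\le\vartheta\|w^k-w\|+\|e^k\|.$$

This proves convergence. Strong monotonicity gives $\|w(\lambda)-w(\bar\lambda)\|\le4p\|P^{\mathsf T}R(w(\bar\lambda),\lambda)\|$, which implies (3.2). □

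We turn to the converse. In the next two lemmas, $K$ is a component of some system and is neither monotone nor variational.

A *port* is a pair $e=(i,l)$ with $i\in K$ and $N_{il,j}\ne0$ for some $j\in K$. It inherits the condition of $(i,l)$, and it is potential if the symbol of $i$ is. Define a square matrix on the ports by $\mathcal N_{(i,l),(j,m)}=N_{il,j}$. A witness of $K$ vanishes at the pairs that are not ports, and on the ports it satisfies $u=\mathcal Nv$. In particular, ports exist. Since $K$ is strongly connected, every $i\in K$ has a port, and any two ports are joined by a walk $(e_0,\dots,e_k)$ of positive length and nonzero *weight* $\prod_j\mathcal N_{e_{j-1}e_j}$.

A *linear family* $L=(L_e)$ consists of complex matrices of a common size, Hermitian at the potential ports. We identify $L$ with a block diagonal matrix. Admissibility and the brackets $\langle\cdot,\cdot\rangle$ refer to the real inner product $\operatorname{Re}(x^*y)$. If $I-\mathcal NL$ is invertible, let $G_b(L)$ be the diagonal block of $(I-\mathcal NL)^{-1}\mathcal N$ at the port $b$. It maps a vector added to the output of $b$ to the resulting input of $b$.

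Call $L$ *$\varepsilon$-accessible* if it is joined to $0$ by a path of $\varepsilon$-admissible linear families along which $I-\mathcal NL$ is invertible. Direct sums preserve this property.

LEMMA 3.5. *For every $\varepsilon\in(0,1]$ and $\Gamma_0>0$ there are an $\varepsilon$-accessible family $L$, a port $b$, and vectors $\mathbf a,\mathbf b$ of norm $\sqrt2$ such that $G=G_b(L)$ satisfies*

$$\langle\mathbf b,G\mathbf b\rangle=\langle\mathbf b,G\mathbf a\rangle=0,\qquad|\langle\mathbf a,G\mathbf b\rangle|\ge\Gamma_0. \tag{3.3}$$

*Proof. Step 1: a large gain.* Take a witness in a real space of even dimension. We choose admissible matrices $L^0_e$ with $L^0_eu_e=v_e$, in the manner of the two-point interpolation of [14].

If $u_e=0$, take $L^0_e=0$. Otherwise, at a nonpotential port take $sI+t\mathcal J$, where $\mathcal J$ is a skew-symmetric orthogonal matrix and $v_e=su_e+t\mathcal Ju_e$. At a potential port the condition reads $\|v-su\|\le t_0\|u\|$ for some $s$ and $t_0$. There take $sI+tS$, where $t=\|v_e-su_e\|/\|u_e\|$ and $S$ is a suitable symmetric orthogonal matrix.

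Complexify these matrices. Since $u\ne0$, the matrix $I-\mathcal NL^0$ is singular. Let $s_*\in(0,1]$ be the least positive $s$ for which $I-s\mathcal NL^0$ is singular. For $s<s_*$ the family $sL^0$ is $0$-accessible, and

$$\sum_e\operatorname{tr}\big(G_e(sL^0)\,sL^0_e\big)=\sum_{\zeta}\frac{s\zeta}{1-s\zeta},$$

where $\zeta$ runs through the eigenvalues of $\mathcal NL^0$ with multiplicity. The right side is unbounded as $s\uparrow s_*$. Hence $G_b(sL^0)$ is unbounded for some fixed port $b$. The numerical radius of a complex matrix is at least half its norm, so the numbers $x^*G_b(sL^0)x$ with $\|x\|=1$ are unbounded.

*Step 2: a nonreal gain.* We claim that $G_b(L)$ fails to be Hermitian for some arbitrarily small linear families. For small $L$,

$$G_b(L)=\sum_{k\ge0}\ \sum_{e_1,\dots,e_k}\mathcal N_{be_1}\mathcal N_{e_1e_2}\cdots\mathcal N_{e_kb}\,L_{e_1}\cdots L_{e_k}. \tag{3.4}$$

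If the claim is false, each homogeneous part of (3.4) is Hermitian for all linear families of all sizes.

Distinct words are linearly independent as functions of Hermitian matrices of arbitrary size. Indeed, a polynomial identity for Hermitian matrices extends to all complex matrices, and no nonzero noncommutative polynomial vanishes on matrices of every size.

Suppose that some port $e$ is not potential. A holomorphic function with Hermitian values is constant, so (3.4) does not depend on $L_e$. This is impossible, because some closed walk from $b$ of nonzero weight passes through $e$. Hence all ports are potential. Comparing (3.4) with its adjoint now shows that every closed walk from $b$ has the same weight as its reversal.

We conclude as in Kolmogorov's reversibility criterion [7]. Let $\omega$ and $\omega'$ be walks of nonzero weight from $b$ to $e$ and from $e$ to $b$, and denote reversal by a bar. Both reversals have nonzero weight, and

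$$d_e:=\frac{\operatorname{wt}(\omega)}{\operatorname{wt}(\bar\omega)}=\frac{\operatorname{wt}(\bar\omega')}{\operatorname{wt}(\omega')}.$$

So $d_e\ne0$ does not depend on $\omega$. Extending $\omega$ by one arc gives $d_e\mathcal N_{ee'}=d_{e'}\mathcal N_{e'e}$. Then $K$ is variational, contrary to assumption. This proves the claim.

Fix a family $L'$ as in the claim, small enough to be $\varepsilon/2$-accessible, and a unit vector $x'$ with $x'^*G_b(L')x'\notin\mathbb R$. Put $L''=sL^0\oplus L'$. For at least one of the unit vectors $y=(x,0)$ and $y=(x,x')/\sqrt2$, the number $g=y^*G_b(L'')y$ is not real. By Step 1, we can make $|g|$ as large as we wish.

*Step 3: cancellation.* Add $tyy^*$ to $L''_b$, where $t$ is real. Since $tg\ne1$, the Sherman–Morrison formula shows that invertibility persists for all $t$ and that $g$ is replaced by $(g^{-1}-t)^{-1}$. Write $g^{-1}=\sigma-\mathrm i\tau$, so that $\tau\ne0$. The choices $t=\sigma\mp\tau$ give families $L^\pm$ with

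$$y^*G_b(L^\pm)y=\frac{\pm1+\mathrm i}{2\tau}.$$

As $|t|\le2/|g|$, these families are $\varepsilon$-accessible for large $|g|$, by (P3).

Take $L=L^+\oplus L^-$, $\mathbf a=((1+\mathrm i)y,0)$, and $\mathbf b=(y,y)$. The three inner products in (3.3) are, in order, the real parts of

$$\frac{(1+\mathrm i)+(-1+\mathrm i)}{2\tau},\qquad\frac{(1+\mathrm i)^2}{2\tau},\qquad\frac{(1-\mathrm i)(1+\mathrm i)}{2\tau}.$$

They equal $0$, $0$, and $1/\tau$, and $|1/\tau|\ge|g|$. □

From now on $X$ is $\ell^2$ or $\mathbb R^d$, and **all constants, including those in $O(\cdot)$, are independent of $X$ and of $\psi\in\mathcal P(X)$**. A family of mappings is called *bounded* if the mappings and the potentials of those required to be gradients are bounded by such a constant. An evaluation of a mapping with a potential returns the value of the potential too.

LEMMA 3.6. *For every $\varepsilon\in(0,1]$ there are an integer $r$, a port $b$, a number $\delta>0$, and a fixed linear combination of coordinates $\xi:X^r\to X$ with the following property. Every $\psi\in\mathcal P(X)$ determines a bounded family of $\varepsilon$-admissible mappings $\Phi_e:X^r\to X^r$, which are gradients at the potential ports, such that*

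$$\|z-\mathcal N\Phi(z)\|\le\delta\quad\Longrightarrow\quad\xi(z_b)\text{ is a target of }\psi. \tag{3.5}$$

*Here $\Phi(z)=(\Phi_e(z_e))_e$. An evaluation of $\Phi_e$ needs at most one evaluation of $\psi$.*

*Proof.* Apply Lemma 3.5 with $\varepsilon/4$ and a large $\Gamma_0$. Regard the matrices as real $r\times r$ matrices acting on $X^r$.

We first construct a bounded $\varepsilon/2$-admissible family $\Psi$ which equals $L$ near $0$ and satisfies

$$\|z-\mathcal N\Psi(z)\|\ge c\|z\|\quad\text{for all }z, \tag{3.6}$$

with some $c>0$.

For a matrix $\Delta$, let $\Xi_\Delta(z)=\theta(2-\|z\|^2)\Delta z$ at a nonpotential port. At a potential port, where $\Delta$ will be symmetric, let $\Xi_\Delta$ be the gradient of $\frac12\theta(2-\|z\|^2)\langle\Delta z,z\rangle$. In both cases $\Xi_\Delta$ equals $\Delta$ on the unit ball, vanishes for $\|z\|\ge2$, and is $C_1\|\Delta\|$-Lipschitz with $C_1$ absolute.

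Let $c_*>0$ be a lower bound for the least singular value of $I-\mathcal NL$ along the path from $0$ to $L$. Choose points $L^{(0)}=0,\dots,L^{(m)}=L$ on the path so close together that the numbers $C_1\|L^{(k+1)}-L^{(k)}\|$ are smaller than both $c_*/(2\|\mathcal N\|)$ and the constant in (P3) for the pair $\varepsilon/4,\varepsilon/2$.

Start from $\Psi^0=0$. Suppose that $\Psi^k$ is bounded and $\varepsilon/2$-admissible, equals $L^{(k)}$ on balls of radius $r_k$, and satisfies (3.6) with constant $c_k$. For $0<t<r_k/2$ put

$$\Psi^{k+1}_e(z)=\Psi^k_e(z)+t\,\Xi_{L^{(k+1)}_e-L^{(k)}_e}(z/t).$$

This mapping is locally $\varepsilon/2$-admissible on each of the sets $\|z\|<r_k$ and $\|z\|>2t$, so (P4) applies. It equals $L^{(k+1)}_e$ on the ball of radius $t$. For a tuple $z$ with $\|z\|\le r_k$, inequality (3.6) holds with constant $c_*/2$. For $\|z\|>r_k$ it holds with constant $c_k/2$ if $t$ is small, because the added term is $O(t)$. After $m$ steps we obtain $\Psi$. Replacing $\Psi$ by $t\Psi(\cdot/t)$ with $t$ large, we can make the balls on which $\Psi=L$ as large as we wish without changing $c$.

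Let $\Gamma=\langle\mathbf a,G\mathbf b\rangle$. For $z\in X^r$ put $\xi(z)=\sum_k\mathbf a_kz_k$ and $\xi'(z)=\sum_k\mathbf b_kz_k$. Let $\Theta$ be the gradient of $\Gamma^{-1}\psi(\xi(z),\xi'(z))$, that is,

$$\Theta=\Gamma^{-1}(\mathbf a\otimes\nabla_x\psi+\mathbf b\otimes\nabla_y\psi).$$

Its Lipschitz constant is at most $4C_0/\Gamma_0$. Put $\Phi_b=\Psi_b+\Theta$, and $\Phi_e=\Psi_e$ for $e\ne b$. This family is $\varepsilon$-admissible if $\Gamma_0$ was chosen large enough.

Suppose that $\|z-\mathcal N\Phi(z)\|\le\delta\le1$. By (3.6), $c\|z\|\le1+\|\mathcal N\|\sup\|\Theta\|$. We choose the rescaling of $\Psi$ so that this forces $\Psi(z)=Lz$. Solving the linear equation then gives

$$z_b=G\Theta(z_b)+O(\delta).$$

Put $x=\xi(z_b)$ and $y=\xi'(z_b)$. The two equalities in (3.3) give $y=O(\delta)$. Since $\psi(\cdot,0)=0$, it follows that $\nabla_x\psi(x,y)=O(\delta)$ and $\nabla_y\psi(x,y)=\nabla_y\psi(x,0)+O(\delta)$. Applying $\xi$, we find $x=\nabla_y\psi(x,0)+O(\delta)$. For small $\delta$ this proves (3.5). □

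Lemma 3.6 uses a different mapping at each port. The next lemma removes this freedom. For a partition $\pi$, a *$\pi$-realization* is defined as in Definition 2.2, except that $\Phi_i=\Phi_j$ is required only for $i\sim j$. Let $\nu(\pi)$ be the largest number of members of a chain of balanced partitions that refine or equal $\pi$.

LEMMA 3.7. *Suppose that every quotient of (2.3) has a component which is neither monotone nor variational. For every partition $\pi$ and every $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. For each $X$ there are a separable Hilbert space $E$ and sets $Z(w)\subset X$, $w\in E^n$, such that every $\psi\in\mathcal P(X)$ determines a bounded $\varepsilon$-admissible $\pi$-realization on $E$ for which*

$$\|R(w)\|\le\delta\quad\Longrightarrow\quad Z(w)\text{ contains a target of }\psi. \tag{3.7}$$

*If $X=\mathbb R^d$, then $\dim E$, the cardinality of $Z(w)$, and the number of evaluations of $\psi$ needed for one evaluation of the realization are all $O(d^{\nu(\pi)})$.*

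*Proof.* We use downward induction on the number of blocks.

*Step 1: symmetric points.* We construct a bounded $\varepsilon/2$-admissible $\pi$-realization $\Phi^0$ on a space $E_0$, a linear map $\xi_0:E_0^n\to X$, and $\delta_0\in(0,1]$ with the following property. If $\|R^0(w)\|\le\delta_0$, then either $\xi_0(w)$ is a target or

$$\|z_i(w)-z_j(w)\|\ge\delta_0\quad\text{for some }i\sim j. \tag{3.8}$$

Suppose first that $\pi$ is balanced. Apply Lemma 3.6, with $\varepsilon/2$, to a component $K$ of its quotient that is neither monotone nor variational. On $E_0=X^r$ put $\Phi^0_B(z)=\sum_l\Phi_{(B,l)}(z_l)$ for $B\in K$, summing over the ports of $B$. Put $\Phi^0_B=0$ for the other blocks.

Let $\|R^0(w)\|\le\delta_0$, and suppose that (3.8) fails. Let $z_B$ be the tuple of arguments of a fixed representative of $B$. Then $w_j=\Phi^0_B(z_B)+O(\delta_0)$ for all $j\in B$. The arguments at the ports therefore satisfy $\|z-\mathcal N\Phi(z)\|=O(\delta_0)$. For small $\delta_0$, the point $\xi_0(w)=\xi(z_b)$ is a target.

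Suppose next that $\pi$ is not balanced. Take $E_0=\mathbb R^n$, $\xi_0=0$, and orthonormal vectors $e_B$ indexed by the blocks. Let $\Phi^0_B$ depend on its first argument only and be the gradient of $\theta(2-\|z_1\|^2/t^2)\langle e_B,z_1\rangle$. This mapping is bounded independently of $t$, has Lipschitz constant $O(1/t)$, and equals $e_B$ on the ball of radius $t$. Fix $t$ large. Then the mapping is $\varepsilon/2$-admissible, and $\|R^0(w)\|\le\delta_0\le1$ implies $\|w_j-e_B\|\le\delta_0$ for all $j\in B$. Since (2.4) fails, (3.8) holds when $\delta_0$ is small.

If all blocks are singletons, (3.8) is impossible and the lemma is proved. Assume from now on that they are not.

*Step 2: the realization.* Let $\chi$ run through the maps $\{1,\dots,n\}\to\{0,1\}$ that are nonconstant on some block. Splitting the blocks according to $\chi$ gives a strictly finer partition $\pi_\chi$. The induction hypothesis, with $\varepsilon/2$, provides $E_\chi$, $Z_\chi$, $\Phi^\chi$, and a common number $\delta_1>0$. For a block $B$ of $\pi$ and $c\in\{0,1\}$, let $\Phi^\chi_{B,c}$ be the mapping assigned to those $i\in B$ with $\chi(i)=c$. Let it be zero if there are no such indices.

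There is a constant $\varrho$ such that $\|R^0(w)\|\le1$ implies $\|z_i(w)\|\le\varrho$ for all $i$. Take $U:E_0^p\to L^2(\Omega)$ from Lemma 2.5, and pad shorter tuples of arguments with zeros. Put $h=\kappa\delta_0/(2n+2)$, and let $k$ run through the integers with $|k|\le3\varrho/(\kappa h)+n+1$. Set

$$E=E_0\oplus\bigoplus_{\chi,k}L^2(\Omega;E_\chi).$$

For a tuple of arguments $z=(z^0,(z^{\chi,k}))$ define the labels

$$\tau_k(\omega)=\theta\big((Uz^0)(\omega)/h-k\big).$$

For a small $s>0$, let $\Phi_B(z)$ have the $E_0$-component $\Phi^0_B(z^0)$ and the further components

$$\Phi_B(z)^{\chi,k}(\omega)=s\big[(1-\tau_k(\omega))\Phi^\chi_{B,0}+\tau_k(\omega)\Phi^\chi_{B,1}\big]\big(z^{\chi,k}(\omega)/s\big). \tag{3.9}$$

If the symbol of $B$ is potential, take instead the gradient of

$$\varphi^0_B(z^0)+s^2\sum_{\chi,k}\int_\Omega\big[(1-\tau_k)\varphi^\chi_{B,0}+\tau_k\varphi^\chi_{B,1}\big]\big(z^{\chi,k}/s\big)\,d\omega.$$

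This gradient also has the components (3.9). Its $E_0$-component contains the additional term

$$\frac{s^2}h\sum_{\chi,k}U^*\Big[\theta'(Uz^0/h-k)\,\big(\varphi^\chi_{B,1}-\varphi^\chi_{B,0}\big)\big(z^{\chi,k}/s\big)\Big], \tag{3.10}$$

where $U$ is restricted to the first argument. The potentials are bounded and Lipschitz, so (3.10) has norm $O(s^2)$ and Lipschitz constant $O(s)$.

Change one argument by $u$. With the labels held fixed and (3.10) omitted, the increment forms an $\varepsilon/2$-admissible pair with $u$, by (P1) and (P2). The change of the labels contributes $O(s)\|u\|$, because the mappings $\Phi^\chi$ are bounded and $U$ is an isometry. We may therefore fix $s$ so small that $\Phi$ is $\varepsilon$-admissible and the terms (3.10) change the residual by at most $\delta_0/2$. The realization is bounded.

*Step 3: asymmetric points.* Choose representatives of the $L^2$ components of $w$, and put

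$$Z(w)=\{\xi_0(w^0)\}\cup\bigcup_{\chi,k,\omega}Z_\chi\big(w^{\chi,k}(\omega)/s\big),\qquad\delta=\min\{\delta_0/2,\ \kappa s\delta_1/3\}.$$

Let $\|R(w)\|\le\delta$. Then $\|R^0(w^0)\|\le\delta_0$. If $\xi_0(w^0)$ is not a target, choose $i\sim j$ satisfying (3.8) for $w^0$, and write $t_m=Uz_m(w^0)$ for $1\le m\le n$.

By Lemma 2.5 and the Cauchy–Schwarz inequality, $|t_i-t_j|\ge\kappa\delta_0/2=(n+1)h$ on a set of measure at least $\kappa^2/4$. By Chebyshev's inequality, each of the following events has measure at most $\kappa^2/9$:

- $|t_i(\omega)|>3\varrho/\kappa$;
- $\|R(w)^{\chi,k}(\omega)\|>s\delta_1$ for some $\chi$ and $k$.

Since $1/4>2/9$, there is a point $\omega$ of the first set at which neither event occurs.

The interval of length $(n+1)h$ that starts at $t_i(\omega)$ and points toward $t_j(\omega)$ contains $n$ cells $[kh,(k+1)h]$, all with $k$ in the chosen range. One of these cells has none of the numbers $t_m(\omega)$ in its interior. For this $k$, the labels $\chi(m)=\theta(t_m(\omega)/h-k)$ all belong to $\{0,1\}$, and $\chi(i)\ne\chi(j)$. By (3.9),

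$$R(w)^{\chi,k}(\omega)=sR^\chi\big(w^{\chi,k}(\omega)/s\big).$$

The left side has norm at most $s\delta_1$, so the induction hypothesis gives (3.7).

Finally, let $X=\mathbb R^d$. If $\pi$ is balanced, then $\dim E_0$ and $|\Omega|$ are $O(d)$, and $\nu(\pi_\chi)\le\nu(\pi)-1$. If it is not, they are $O(1)$, and $\nu(\pi_\chi)\le\nu(\pi)$. The number of pairs $(\chi,k)$ is bounded, and the three estimates follow. □

THEOREM 3.8. *For every system (2.3), either some quotient has only monotone and variational components, or both of the following statements hold for every $\varepsilon\in(0,1]$.*

*(a) On every infinite-dimensional Hilbert space there is a bounded $\varepsilon$-admissible realization with $\inf_w\|R(w)\|>0$.*

*(b) There are $c,\delta>0$ with the following property for all large $D$. Suppose that a randomized algorithm, given any $\varepsilon$-admissible realization on $\mathbb R^D$ with values in the unit ball, finds with probability at least $1/2$ a point $w$ with $\|R(w)\|\le\delta$. Then it makes at least $\exp(cD^{1/\nu})$ evaluations in the worst case.*

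*Proof.* Suppose that there is no such quotient, and apply Lemma 3.7 to the partition by symbols. A realization on $E$ extends to any larger Hilbert space by composing each argument with the orthogonal projection $\Pi$ onto $E$. This preserves boundedness, $\varepsilon$-admissibility, and the gradient property. Moreover, $\|R(\Pi w)\|\le\|R(w)\|$. Statement (a) now follows from Lemma 2.6(a).

For (b), choose $d$ proportional to $D^{1/\nu}$ so that $\dim E\le D$. Replacing $\Phi$ by $C^{-1}\Phi(C\,\cdot)$ and $\delta$ by $\delta/C$, we may assume that the values lie in the unit ball.

Run an algorithm that makes at most $m$ evaluations on the realization determined by the random function of Lemma 2.6(b). Then evaluate $\psi$ at $(x,0)$ for every $x$ in the set $Z$ associated with the output. This takes $O((m+1)d^\nu)$ evaluations of $\psi$. Conditionally on $\psi\in\mathcal P(\mathbb R^d)$, a target is reached with probability at least $1/2$, so the overall probability is at least $3/8$. By Lemma 2.6(b), the number of evaluations of $\psi$ must exceed $e^{c_0d}$. This gives the stated bound on $m$. □

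The realizations in (b) have exact solutions, by Brouwer's theorem. Combining Theorems 3.4 and 3.8, we obtain the following criterion.

THEOREM 3.9. *Assume that every variational component of every quotient of (2.3) is monotone. This holds, in particular, when there are no potential symbols. For an infinite-dimensional Hilbert space $H$, the following statements are equivalent:*

*(a) for some $\varepsilon>0$, every $\varepsilon$-admissible realization on $H$ has a solution;*

*(b) for some $\varepsilon>0$, every bounded $\varepsilon$-admissible realization on $H$ has $\inf_w\|R(w)\|=0$;*

*(c) for some $\varepsilon>0$ and every $\delta>0$, the task in Theorem 3.8(b) can be performed with a number of evaluations polynomial in $D$;*

*(d) the reduced system satisfies the linear matrix inequality (2.5).*

*When they hold, Theorem 3.4 applies, and $O(1+\log_+(1/\delta))$ evaluations suffice in (c), independently of $D$. If, moreover, the only balanced partition is the one into singletons, then the solution in (a) is unique for small $\varepsilon$.*

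*Proof.* By Theorem 3.4, (d) implies (a), (b), (c), and the final assertions. If (d) fails, Lemma 3.1 and Remark 3.2 show that every quotient has a component which is not monotone. By assumption, this component is not variational. Theorem 3.8 then excludes (a), (b), and (c). □

*Example 3.10.* In (2.1), take $\rho=1$ and $\beta=1/100$, and let $A$ be $1$-strongly monotone and $100$-Lipschitz. The system is solvable if $f=g$, if $A$ and $M$ are bounded and linear, or if $\dim H<\infty$. Nevertheless, in every infinite-dimensional $H$ it is unsolvable for some $f,g,A,M$, even with $A$ and $M$ gradients of convex functions.

If $f=g$, take $x=y=(A+M)^{-1}f$. This corresponds to the balanced partition $\{1,2\},\{3,4\},\{5,6\}$ of (2.2). In general, dividing the inclusions by $\rho$ and $\beta$ and subtracting gives

$$f-g\in101(x-y)-(Ax-Ay)+Mx-My.$$

In the linear case this determines $x-y$, and the first inclusion then determines $x$. In all cases it gives $\|x-y\|\le\|f-g\|$, after which the strong monotonicity of $A+M$ bounds $x$. These bounds remain uniform when $(\rho,\beta)$ is replaced by $(t\rho,t\beta)$ with $t\in[t_0,1]$. For small $t_0>0$, the fixed point mapping of [9, Lemma 3.1] is a contraction at $t=t_0$. Homotopy invariance of the Brouwer degree therefore gives a solution in finite dimension.

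Now let $f$ and $g$ be different symbols, and declare $A$ and $J$ potential. Give them the forms $\langle v-au,bu-v\rangle$, with $[a,b]=[2,99]$ for $A$ and $[a,b]=[\eta,1-\eta]$ for $J$, where $\eta>0$ is small. The choice $A=50I$, $J=I/2$, $f=g=0$ shows that (2.2) is nondegenerate. Normalization replaces its coefficient matrix $N$ by $N(I-CN)^{-1}$, where $C$ is diagonal and constant on indices with the same symbol. This operation and its inverse preserve balanced partitions, components, and the relations $d_iN_{ij}=d_jN_{ji}$, and witnesses correspond under $v\mapsto v-Cu$. So we may work with (2.2) directly.

Only the partition into singletons is balanced. The component $\{1,2,3,4\}$ is not variational, since $N_{31}=1$ and $N_{13}=0$. In $\mathbb C=\mathbb R^2$ it has the witness

$$v_1=4-6\mathrm i,\qquad v_2=1,\qquad v_3=50v_1,\qquad v_4=11+24\mathrm i.$$

Indeed, the ratios $v_j/u_j$ are $(2-3\mathrm i)^{-1}$, $(101-300\mathrm i)^{-1}$, $50$, and $11+24\mathrm i$, and they lie in the discs with the prescribed diameters $[a,b]$.

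Theorem 3.8 applies, with $\nu=1$. For small $\varepsilon$, the resulting $A$ is a $1$-strongly monotone, $100$-Lipschitz gradient. The resulting $J$ is a strongly monotone, firmly nonexpansive gradient, so $M=J^{-1}-I$ is the gradient of a convex function.

*Example 3.11.* Consider the equation

$$x=T(x+f)-T(x),$$

where $T$ is $L$-Lipschitz and $H$ is infinite-dimensional. It is the system $w_1=T(w_1-w_2+w_3)$, $w_2=T(w_1-w_2)$, $w_3=f$. Only the partition into singletons is balanced, and $v=(1,-1,0)$ is a witness for $L=1/2$. By Theorem 3.8, for every $L>1/2$ the residual is bounded away from zero for some $T$ and $f$. For $L=1/2$ the right side is a nonexpansive mapping with bounded range, so a solution exists by the Browder–Göhde–Kirk theorem. Thus $\varepsilon$ cannot be replaced by $0$ in Theorem 3.8.

If $T=\nabla\varphi$ is declared potential, the component $\{1,2\}$ is variational, with $d=(1,-1)$. The function $\frac12\|x\|^2-\varphi(x+f)+\varphi(x)$ is bounded below and has a Lipschitz gradient. Gradient descent therefore produces arbitrarily small residuals, whatever $L$ is. Thus the variational alternative cannot be omitted from Theorem 3.8 either.

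*Remark 3.12.* Theorem 3.8 does not assert that every variational component is solvable. It also does not assert that the resolvents in a counterexample can be chosen to be projections. Conditions that are not concave in $v$, such as relaxed cocoercivity, lie outside Definition 2.1.
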